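# A SHORT PROOF OF THE 3.55-APPROXIMATION FOR VIRTUAL PRIVATE NETWORK DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *virtual private network design*, each terminal of an undirected weighted graph has bounds on the traffic it may send and receive. One looks for routing paths and a cheapest capacity reservation that accommodate all traffic within these bounds. Eisenbrand, Grandoni, Oriolo, and Skutella proved that the problem has an expected 3.55-approximation algorithm. Their proof combines two algorithms and uses Hu's 2-commodity flow theorem as well as exact and approximate Steiner tree computations. We show that their basic sampling algorithm suffices on its own once the sample is given a fixed size. With any $\rho$-approximation for the Steiner tree problem as a subroutine, it then has expected ratio at most $2+\rho$ on every instance. The analysis consists of a known counting bound, which we reprove, and one symmetry argument.

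**Key words.** network design, approximation algorithms, random sampling

**AMS subject classifications.** 68W20, 68W25

## 1. Introduction.

Let $G=(V,E)$ be a connected undirected graph with edge costs $c:E\to\mathbb{Q}_{\ge0}$, and let $T\subseteq V$ be a set of terminals. Every terminal $i$ has two nonnegative integer thresholds $b_{out}(i)$ and $b_{in}(i)$. A *traffic-matrix* $D$ assigns a demand $D(i,j)\ge0$ to each ordered pair of distinct terminals. It is *valid* if

$$\sum_{j\ne i}D(i,j)\le b_{out}(i)\quad\text{and}\quad\sum_{j\ne i}D(j,i)\le b_{in}(i)\qquad\text{for all } i\in T.$$

A solution to the *(asymmetric) virtual private network design* problem (VPND) has an $i$–$j$ path $P_{ij}$ for each such pair and a capacity $u(e)\ge0$ for each edge, subject to

$$\sum_{(i,j):\,e\in P_{ij}}D(i,j)\le u(e)\qquad\text{for all } e\in E\text{ and all valid } D.\tag{1}$$

Its cost is $\sum_e c(e)u(e)$, and $OPT$ denotes the least cost of a solution.

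The model goes back to Fingerhut, Suri, and Turner [6] and Duffield et al. [2]. VPND contains the Steiner tree problem and is therefore NP-hard [10]. Gupta, Kumar, and Roughgarden [11] obtained an expected approximation ratio of 5.55, and Eisenbrand and Grandoni [3] lowered it to 4.74. The subject of this note is the ratio 3.55, due to Eisenbrand, Grandoni, Oriolo, and Skutella [4, Corollary 3].

**Simplifying assumptions and notation.** Put $S=\sum_i b_{out}(i)$ and $R=\sum_i b_{in}(i)$. Reversing all traffic exchanges $S$ and $R$, and the problem is trivial if either is zero. So we may assume $R\ge S\ge1$.

No terminal can ever receive more than $S$ units. Hence every threshold $b_{in}(i)>S$ can be lowered to $S$, which preserves both the set of valid matrices and the inequality $R\ge S$. We assume that this has been done. The integer

$$k=\lfloor R/S\rfloor$$

then satisfies $1\le k\le|T|$.

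As in [11], we think of terminal $i$ as hosting $b_{out}(i)$ *senders* and $b_{in}(i)$ *receivers*. They form sets $\mathcal S$ and $\mathcal R$ of sizes $S$ and $R$. Senders and receivers at the same node are distinct elements, but in distances, paths, and trees each stands for its host. We write $\ell(v,w)$ for the shortest path distance, $\ell(v,W)=\min_{w\in W}\ell(v,w)$, and $st(W)$ for the cost of an optimum Steiner tree on $W$.

**Contribution of this paper.** We give a short proof of the result of [4], using a single algorithm.

The sampling algorithm of [4] connects every sender to a random set of receivers. Each receiver enters this set independently with probability $1/S$, and the set is conditioned to be nonempty. With a $\rho$-approximation for Steiner trees, the resulting bound is $(2+\rho)/(1-e^{-R/S})$. Much of the proof in [4] serves to compensate for the denominator:

- A second algorithm handles small $R/S$. It is analyzed through Hu's theorem and a case distinction on matchings.
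- Small samples are handled by an exact Steiner tree algorithm, together with a tail bound on the sample size.
- Small graphs are handled by enumeration.

We keep the sampling algorithm but draw *exactly $k$* receivers. The denominator disappears, and none of these three steps is needed. Moreover, symmetry now bounds the cost of connecting the other receivers, which replaces the sequential rent-or-buy process used in [4].

The idea is to split the receivers at random into $S$ blocks of size $k$ or $k+1$. Every block has at least $k$ members, so on average a tree on the sample costs no more than a tree on a block. Every receiver has at most $k$ companions in its block, so on average it is no farther from the sample than from its nearest companion. (Singleton blocks need only the triangle inequality.) Both costs can thus be charged to Steiner trees on the blocks.

Section 2 bounds these trees by $OPT$, and section 3 gives the algorithm and its analysis. The only result used without proof is the Steiner tree approximation that supplies $\rho<1.55$, on which [4] relies in the same way.

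**Related work.** Apart from its first step, our algorithm is Algorithm 2 of [4]. The lower bound in section 2 is from [11] and is also used in [4]. Bounding the distance from a new point to a random sample by symmetry is an idea from stochastic optimization. See the boosted sampling method of Gupta, Pál, Ravi, and Sinha [12] and, closest to our Lemma 3, the analysis of online Steiner trees with independent random terminals by Garg, Gupta, Leonardi, and Sankowski [7]. What we add is that a sample of size $\lfloor R/S\rfloor$ lets this idea be combined with the bound of [11] without loss, for all $R\ge S$.

Better ratios are known through longer arguments, and we do not improve on them. Rothvoß and Sanità [14] obtain $2+\varepsilon R/S$ for every fixed $\varepsilon>0$. Grandoni and Rothvoß [9] obtain 2.80 by constructing a core from an optimum solution and applying the core detouring technique of [5]. The variant with symmetric thresholds is solvable in polynomial time [8]. For Steiner trees one can now take $\rho=\ln4+\varepsilon$ [1], and a recent preprint reports a constant below $\ln 4$ [15].

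## 2. A lower bound via partitions of the receivers.

We include the proof of the following known bound for completeness.

**LEMMA 1** (see [11]). *For every partition $(\mathcal R_s)_{s\in\mathcal S}$ of $\mathcal R$,*

$$\sum_{s\in\mathcal S}st(\{s\}\cup\mathcal R_s)\le OPT.$$

*Proof.* Take an optimum solution, and let $P_{sr}$ be the trivial path if $s$ and $r$ have the same host. The subgraph $H_s=\bigcup_{r\in\mathcal R_s}P_{sr}$ connects $\{s\}\cup\mathcal R_s$, so $c(H_s)\ge st(\{s\}\cup\mathcal R_s)$.

Fix an edge $e$. Let each sender $s$ with $e\in H_s$ send one unit to some $r\in\mathcal R_s$ with $e\in P_{sr}$. The sets $\mathcal R_s$ are disjoint, so no receiver is used twice and this traffic is valid. By (1), at most $u(e)$ of the subgraphs $H_s$ contain $e$. Hence $\sum_s c(H_s)\le\sum_e c(e)u(e)=OPT$. □

## 3. An algorithm with a sample of fixed size.

Suppose that a polynomial-time $\rho$-approximation algorithm for the Steiner tree problem is given.

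**ALGORITHM 1.**

1. *Choose a set $X$ of exactly $k=\lfloor R/S\rfloor$ receivers uniformly at random.*
2. *For each terminal $i$, find a $\rho$-approximate Steiner tree $F_i$ on $\{i\}\cup X$, and add $b_{out}(i)$ units of capacity to its edges.*
3. *For each terminal $j$, find a shortest path $Q_j$ from $j$ to $X$, and add $b_{in}(j)$ units of capacity to its edges.*

All capacities start at zero. The subgraph $F_i\cup Q_j$ is connected, because $Q_j$ ends in $X$. We let $P_{ij}$ be any simple $i$–$j$ path in it.

**THEOREM 1.** *Given a polynomial-time $\rho$-approximation for the Steiner tree problem, Algorithm 1 computes in polynomial time a solution to VPND of expected cost at most $(2+\rho)\,OPT$.*

The proof uses two lemmas, the first of which is routine.

**LEMMA 2.** *Algorithm 1 runs in polynomial time, even for thresholds given in binary, and returns a feasible solution of cost at most*

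$$\rho\sum_{s\in\mathcal S}st(\{s\}\cup X)+\sum_{r\in\mathcal R}\ell(r,X).\tag{2}$$

*Proof.* Step 1 takes $k\le|T|$ draws, each selecting a terminal with probability proportional to the number of its receivers not yet drawn. Steps 2 and 3 compute $|T|$ trees and $|T|$ paths, and their costs are bounded by the two terms of (2).

If $e\in P_{ij}$, then $e\in F_i$ or $e\in Q_j$. So the load that a valid $D$ puts on $e$ is at most

$$\sum_{i:\,e\in F_i}\sum_{j\ne i}D(i,j)+\sum_{j:\,e\in Q_j}\sum_{i\ne j}D(i,j)\le\sum_{i:\,e\in F_i}b_{out}(i)+\sum_{j:\,e\in Q_j}b_{in}(j)=u(e).\qquad\square$$

For the analysis, let $r_1,\dots,r_R$ be a uniformly random ordering of $\mathcal R$ and put $X_m=\{r_1,\dots,r_m\}$. We may take $X=X_k$. Define

$$d=E[\ell(r_R,X)].$$

The value $E[\ell(r_i,X)]$ is zero for $i\le k$ and, by symmetry, equals $d$ for $i>k$. Thus

$$E\Big[\sum_{r\in\mathcal R}\ell(r,X)\Big]\le R\,d.\tag{3}$$

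**LEMMA 3.** *For every sender $s$ and every integer $m$ with $1\le m\le\min\{k+1,R\}$,*

$$m\,d\le 2\,E[st(\{s\}\cup X_m)].$$

*Proof.* For $m=1$ we use $r_1\in X$ and the triangle inequality:

$$d\le E[\ell(r_R,s)+\ell(s,r_1)]=2\,E[\ell(s,r_1)]=2\,E[st(\{s\}\cup X_1)].$$

Now let $m\ge2$. Since $X_{m-1}\subseteq X$, we have for each $i\le m$

$$d\le E[\ell(r_R,X_{m-1})]=E[\ell(r_i,X_m\setminus\{r_i\})].\tag{4}$$

The equality holds because each side is the expected distance from a uniformly random receiver to a uniformly random set of $m-1$ other receivers.

Double the edges of an optimum Steiner tree on $\{s\}\cup X_m$ and shortcut an Euler tour. This gives a cyclic order of $X_m$ of total length at most $2\,st(\{s\}\cup X_m)$. The successor of $r_i$ in this order belongs to $X_m\setminus\{r_i\}$, so

$$\sum_{i=1}^m\ell(r_i,X_m\setminus\{r_i\})\le 2\,st(\{s\}\cup X_m).$$

Taking expectations and applying (4) to each term proves the lemma. □

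*Proof of Theorem 1.* Feasibility and running time are covered by Lemma 2. Since $kS\le R<(k+1)S$, we can fix numbers $m_s\in\{k,k+1\}$, $s\in\mathcal S$, with $\sum_s m_s=R$. Cut the sequence $r_1,\dots,r_R$ into consecutive blocks $\mathcal R_s$ of sizes $m_s$. Each $\mathcal R_s$ has the same distribution as $X_{m_s}$. By (2) and (3), the expected cost is at most

$$
\begin{aligned}
\sum_{s\in\mathcal S}\Big(\rho\,E[st(\{s\}\cup X)]+m_s\,d\Big)
&\le(\rho+2)\sum_{s\in\mathcal S}E[st(\{s\}\cup X_{m_s})]\\
&=(\rho+2)\,E\Big[\sum_{s\in\mathcal S}st(\{s\}\cup\mathcal R_s)\Big]\\
&\le(\rho+2)\,OPT.
\end{aligned}
$$

The first inequality uses $X\subseteq X_{m_s}$ and Lemma 3, and the last one is Lemma 1. □

**COROLLARY 1** (first proved in [4]). *VPND admits a polynomial-time randomized algorithm with expected approximation ratio at most 3.55.*

*Proof.* For every fixed $\varepsilon>0$, Robins and Zelikovsky [13] give a polynomial-time algorithm that approximates minimum Steiner trees in graphs with nonnegative edge costs within $\rho=1+\frac{\ln3}{2}+\varepsilon$. Since $1+\frac{\ln 3}{2}<1.5494$, we can apply Theorem 1 with $\rho<1.55$. □

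We remark that a better analysis alone would not give this ratio for Algorithm 2 of [4]. Take a star with unit edge costs, $S$ senders at the center, and one receiver at each of $S$ leaves, so that $OPT=S$. With optimum Steiner trees, steps 2 and 3 install capacity of cost $S|X|+2(S-|X|)$.

Under the sampling rule of [4] we have $E|X|=1/(1-(1-1/S)^S)$. As $S$ grows, the expected ratio tends to $2+e/(e-1)>3.58$. Algorithm 1 has $|X|=1$ and ratio $3-2/S$, which also shows that the bound $2+\rho$ is tight when exact trees are used.
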